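\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bE}{\bar{\mathbb{E}}}
\newcommand{\bP}{\bar{\mathbb{P}}}
\newcommand{\eps}{\varepsilon}

\title{Spurious topological branches in a\\ weakly coupled mean-field game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rezaei Lori and Grover found numerically that the Gaussian reduced-order model (ROM) of a one-dimensional mean-field game, with quartic confinement and attraction $gm^3$, has many topologically distinct solution branches. They also found matching solutions of the full PDE. We show that this agreement cannot hold for all $g$. For their boundary means and variances and $0<g\le0.4$, we prove that the number of ROM solutions grows at least linearly with the horizon $T$. In contrast, for every mass-supercritical attraction $gm^\alpha$, $\alpha>2$, and small $g$, the PDE planning problem has exactly one equilibrium with bounded density. The threshold for $g$ is uniform in $T\ge T_0>0$, and no quantitative bound on the equilibria is assumed. This uniqueness theorem requires smooth positive data with ground-state tails, a dense class that realizes every mean and variance. For all positive Schwartz data, including Gaussians, we prove a lower bound on the variance that is uniform in $g>0$ and $T\ge2$. The ROM solutions we construct violate it when $g$ is small.
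\end{abstract}

\section{Introduction}

A mean-field game (MFG) describes the Nash equilibria of a continuum of identical agents through a backward equation for the value function and a forward equation for the density \cite{LL,HMC}. If agents dislike crowds, the equilibrium is unique. If they attract each other, several equilibria may coexist \cite{BF}, and bifurcation methods have produced equilibria that oscillate in time \cite{Yin,Cirant}.

Reduced-order models (ROMs) give a more global view of such solutions. Restricting the density to Gaussians turns a quadratic MFG into a 4D Hamiltonian boundary value problem (BVP) for the mean and the standard deviation \cite{USG}. Rezaei Lori and Grover \cite{RG} studied this BVP for agents on the line, with a quartic potential, a reward $gm^\alpha$, and prescribed initial and final densities. For $\alpha=3$ and $g=4$ the ROM has a $saddle\times center$ equilibrium. They computed a sequence of solution branches $B_n$, where $n$ counts the turning points of the standard deviation, and found PDE solutions with the same counts. This raises the question of whether the topological branches of the ROM always persist in the PDE.

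To answer in the negative, one has to bound the number of PDE solutions from above, for long horizons and in the mass-supercritical range $\alpha>2/d$, where $d$ is the dimension. On the torus, Cirant and Porretta \cite{CP} proved uniqueness for weak attraction, uniformly in the horizon, in three situations: for Lipschitz Hamiltonians, for quadratic Hamiltonians with $\alpha<2/d$, and among solutions that obey given bounds. None of these covers our case. When $\alpha>2/d$ the action is unbounded below, and even weak attraction can balance the noise if the population is concentrated enough. Stationary solutions of mountain-pass type exist in this range \cite{KTZ}. For the time-dependent problem, Cirant and Ghilli \cite{CG} obtained existence for small $g$, and non-existence for large $g$ and long horizons. We know of no uniqueness theorem for a quadratic Hamiltonian in this range that does not assume a quantitative bound on the solutions.

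In this work we prove such a theorem for the model of \cite{RG}, and use it to construct an example in which the ROM overcounts by an unbounded factor. For every $\alpha>2$, smooth positive data with ground-state tails, and small $g$, the PDE has exactly one solution for all horizons $T\ge T_0$ (Theorem~\ref{thm:unique}). For $\alpha=3$, the boundary moments of \cite{RG} and $g\le0.4$, the ROM has at least $\lfloor T/2\rfloor-1$ topologically distinct solutions (Theorem~\ref{thm:rom}). For exactly Gaussian data we do not prove uniqueness. There we prove a lower bound on the variance, which shows that no PDE solution follows these ROM solutions when $g$ is small (Theorem~\ref{thm:var}).

The PDE results start from the energy and virial identities of \cite{CG}, which go back to Glassey \cite{Glassey} for the nonlinear Schr\"odinger equation. The idea of subtracting two such identities to prove supercritical uniqueness comes from the elliptic results of Schmitt \cite{Schmitt} and Schaaf \cite{Schaaf}; see also \cite{DS}. Their argument uses an ordered minimal solution and closes with a coercive Dirichlet integral. The forward-backward system has no comparison principle and its action is indefinite. We close the argument instead with an estimate on the law of an agent's path, which gains a factor $1/\log(1/g)$.

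\section{The Quadratic MFG PDE and Its Two-Moment Reduction}

Each agent moves by $dx=a\,dt+\sigma\,dw$ and pays $\mu a^2/2+V(x)-gm^\alpha$ per unit time, where
\[
V(x)=\frac{hx^2}{2}+\frac{x^4}{4},\qquad h\ge0,\quad g>0,\quad \alpha>2 .
\]
As in the computations of \cite{RG}, we take $\sigma=1$ and $\mu=2$. One unit of our time equals two of theirs. If $u$ is the value function, the Cole--Hopf variables $\Phi=e^{-u/2}$ and $\Gamma=m/\Phi$ satisfy the planning problem
\begin{equation}\label{eq:mfg}
\begin{gathered}
-\Phi_t=\Phi_{xx}+(f-V)\Phi,\qquad \Gamma_t=\Gamma_{xx}+(f-V)\Gamma,\\
m=\Phi\Gamma,\qquad f=gm^\alpha,\qquad m(0)=m_0,\qquad m(T)=m_T .
\end{gathered}
\end{equation}
Throughout, $m_0$ and $m_T$ are positive probability densities in the Schwartz class.

\paragraph{Ground state.} Let $\psi>0$ solve $-\psi''+V\psi=\lambda\psi$ with $\int\psi^2=1$. It is even and decreasing on $(0,\infty)$. The function $y=\psi'/\psi$ satisfies $y'=V-\lambda-y^2$, and $y\sim-x|x|/2$ at infinity by the Liouville--Green approximation \cite{Olver}. Put
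\[
\nu=\psi^2dx,\qquad L=\partial_x^2+2y\,\partial_x,\qquad \chi=xy,\qquad \Theta=2V+xV'=2hx^2+\tfrac32x^4 .
\]
The equation for $y$ gives
\begin{equation}\label{eq:chi}
\chi\le0,\qquad |\chi|\le C(1+|x|^3),\qquad|\chi'|\le C(1+|x|^5),\qquad L\chi=\Theta-2\lambda .
\end{equation}
Let $\PP^0$ be the law of the stationary reversible diffusion $\xi$ with generator $L$, and let $S_t$ be its semigroup. The measure $\nu$ satisfies a Poincar\'e inequality, since $L$ has a spectral gap. The quartic potential is intrinsically ultracontractive \cite{DavSim}. This means that for each $\tau>0$ there is $K$ such that the kernel of $S_t$ with respect to $\nu$ obeys
\begin{equation}\label{eq:iu}
K^{-1}\le S_t(x,x')\le K\qquad (t\ge\tau).
\end{equation}

\paragraph{Solutions.} Put $A=e^{-\lambda t}\Phi/\psi$ and $B=e^{\lambda t}\Gamma/\psi$, so that $m=\psi^2AB$. For bounded $f\ge0$ define
\[
U_{s,t}v(x)=\E^0\big[e^{\int_s^tf(r,\xi_r)dr}v(\xi_t)\,\big|\,\xi_s=x\big],
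\]
and let $U^*_{s,t}$ be its adjoint in $L^2(\nu)$. A \emph{solution} of \eqref{eq:mfg} is a pair of positive continuous functions $(\Phi,\Gamma)$ on $[0,T]\times\R$, with $m$ bounded and equal to the data at $t=0,T$, such that
\begin{equation}\label{eq:fk}
A(s)=U_{s,t}A(t),\qquad B(t)=U_{s,t}^*B(s)\qquad(0\le s\le t\le T).
\end{equation}
These Feynman--Kac formulas say that $u$ is the value function and $m$ is the density of the optimally controlled state. We identify $(\Phi,\Gamma)$ with $(c\Phi,\Gamma/c)$. The law $\PP$ of an agent's path has marginals $m(t)$, and on any interval $[s,t]$ it is given by
\begin{equation}\label{eq:law}
d\PP=B(s,\xi_s)\,e^{\int_s^tf(r,\xi_r)dr}\,A(t,\xi_t)\,d\PP^0 .
\end{equation}
The regularity of solutions is established in the Appendix.

\paragraph{Admissible data.} Write $\rho_0=m_0/\psi^2$ and $\rho_T=m_T/\psi^2$. We call the data \emph{admissible} if $\rho_0'$ and $\rho_T'$ have compact support. Examples are $(1-\eta)\beta+\eta\psi^2$, where $0<\eta<1$ and $\beta$ is a smooth compactly supported density. Hence every Gaussian is an $L^1$ limit of admissible densities with exactly its mean and variance.

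\paragraph{The Hamiltonian BVP.} The ROM of \cite{RG} evolves the mean $X$ and the standard deviation $\Sigma$, and it sees the data only through these two moments. For $\alpha=3$, $h=0$ and the boundary values used there, it reads
\begin{equation}\label{eq:rom}
\begin{gathered}
\ddot X=2X(X^2+3\Sigma^2),\qquad \ddot\Sigma=\frac{\kappa-\Sigma}{\Sigma^4}+6\Sigma^3+6X^2\Sigma,\qquad \kappa=\frac{3g}{4(2\pi)^{3/2}}<\frac g{20},\\
X(0)=-10,\qquad X(T)=10,\qquad \Sigma(0)=\Sigma(T)=\Sigma_*:=0.225 .
\end{gathered}
\end{equation}
For $g\le4$ it has a $saddle\times center$ equilibrium with $X=0$ and $\Sigma\approx\kappa$. The branch label of \cite{RG} is the number of zeros of $\dot\Sigma$.

\subsection{Main results}

\begin{theorem}\label{thm:rom}
Let $0<g\le0.4$, let $N\ge1$ be an integer, and let $T\ge2N+2$. Then \eqref{eq:rom} has a solution for which $\dot\Sigma$ has exactly $4N-1$ zeros and $\min\Sigma<g/20$.
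\end{theorem}

\begin{theorem}\label{thm:var}
There is $C=C(h,m_0,m_T)$ such that, for all $\alpha>2$, $g>0$ and $T\ge2$, every solution of \eqref{eq:mfg} satisfies
\[
\Var m(t)\ge \exp\Big(-\frac{C\alpha}{\alpha-2}\Big)\qquad(0\le t\le T).
\]
\end{theorem}

\begin{theorem}\label{thm:unique}
Let $\alpha>2$, $h\ge0$ and $T_0>0$, and let $m_0,m_T$ be admissible. There is $g_0>0$ such that \eqref{eq:mfg} has exactly one solution for every $g\in(0,g_0]$ and every $T\ge T_0$.
\end{theorem}

The three theorems together give the example.

\begin{corollary}\label{cor}
Let $\alpha=3$ and $h=0$. Let $m_0,m_T$ have means $-10,10$ and standard deviation $0.225$. There is $c>0$ such that the following hold for all $g\in(0,c]$ and $T\ge4$.
\begin{enumerate}
\item The ROM has at least $\lfloor T/2\rfloor-1$ solutions with pairwise different branch labels.
\item If the data are admissible, the PDE has exactly one solution.
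\item For any such data, Gaussians included, each ROM solution of Theorem~\ref{thm:rom} and each PDE solution satisfy $\sup_t|\Sigma(t)-\sqrt{\Var m(t)}|\ge c$.
\end{enumerate}
\end{corollary}

\section{Branches of the Hamiltonian BVP}

In this section we prove Theorem~\ref{thm:rom}. Note that $\kappa<1/50$.

\subsection{Shooting from the midpoint}

The BVP is invariant under $(t,X,\Sigma)\mapsto(T-t,-X,\Sigma)$. We move the origin of time to the midpoint, put $R=T/2$, and start from
\[
X(0)=0,\quad\dot X(0)=v\in[0,11/R],\qquad\Sigma(0)=s\in[\tfrac14,1],\quad\dot\Sigma(0)=0 .
\]
By reflection, it is enough to reach $X(R)=10$ and $\Sigma(R)=\Sigma_*$. To prevent blow-up, we replace $X$ by $\hat X=\min(X,10)$ and $\Sigma$ by $\min(\Sigma,1)$ on the right-hand sides of \eqref{eq:rom}. Then $X$ is convex and nondecreasing. If $\Sigma$ ever reaches $1$, it increases forever.

Let $G(\Sigma)=\Sigma^{-2}-\frac23\kappa\Sigma^{-3}+3\Sigma^4$. While $\Sigma\le1$, differentiation shows that for every constant $\sigma$,
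\begin{equation}\label{eq:sonin}
\Big[\dot\Sigma^2-G(\Sigma)+6\hat X^2(\sigma^2-\Sigma^2)\Big]_{t_1}^{t_2}=6\int_{t_1}^{t_2}(\sigma^2-\Sigma^2)\,d(\hat X^2).
\end{equation}
Taking $t_1=0$, $t_2=t$ and $\sigma=\Sigma(t)$ gives
\begin{equation}\label{eq:romenergy}
\big|\dot\Sigma(t)^2-G(\Sigma(t))+G(s)\big|\le6\hat X(t)^2\max_{[0,t]}\Sigma^2 .
\end{equation}
Since $G(0+)=-\infty$, this keeps $\Sigma$ away from $0$. Hence solutions are global and depend continuously on $(s,v)$.

We have $X(R)=0$ for $v=0$ and $X(R)\ge11$ for $v=11/R$. The compact set $\{X(R)=10\}$ therefore separates two opposite sides of the parameter rectangle. So it contains a compact connected set $\mathcal C$ that meets both $\{s=1/4\}$ and $\{s=1\}$.

From now on $(s,v)\in\mathcal C$ and $0\le t\le R$. Then $X=\hat X$ is strictly increasing. From $\ddot X\ge2X^3$ we get $\dot X\ge X^2$, and hence
\begin{equation}\label{eq:Xsmall}
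X(t)\le1/(R-t).
\end{equation}

\subsection{Phase space geometry of the width}

The next lemma uses \eqref{eq:sonin} in the manner of Sonin's theorem on successive extrema \cite[Sec.~7.31]{Szego}.

\begin{lemma}\label{lem:turn}
\begin{enumerate}
\item[(a)] The level $\Sigma=\kappa$ is only crossed transversally, and each completed excursion below it contains exactly one zero of $\dot\Sigma$.
\item[(b)] A zero of $\dot\Sigma$ at which $\Sigma>\kappa$, and which is followed by a visit to $\kappa$, is a nondegenerate maximum.
\item[(c)] After an upward crossing of $\kappa$, we have $\dot\Sigma>0$ until $\Sigma$ exceeds $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $G(\kappa)\ge1/(3\kappa^2)>833$ and $G(s)\le19$. So \eqref{eq:romenergy} gives $\dot\Sigma^2>833-19-600>0$ at the level $\kappa$. Below this level $\ddot\Sigma>0$.

For (b) and (c), suppose that $\Sigma(t_1)=\Sigma(t_2)=\sigma$. By \eqref{eq:sonin}, $|\dot\Sigma(t_2)|>|\dot\Sigma(t_1)|$ if $\Sigma<\sigma$ on $(t_1,t_2)$, and $|\dot\Sigma(t_2)|<|\dot\Sigma(t_1)|$ if $\Sigma>\sigma$ there.

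(b) Suppose $\dot\Sigma(t_1)=0$ and $\ddot\Sigma(t_1)\ge0$. Then $\Sigma$ increases just after $t_1$. Indeed, if $\ddot\Sigma(t_1)=0$, the first nonzero derivative is $\Sigma^{(3)}=12X\dot X\Sigma>0$ when $t_1>0$, and $\Sigma^{(4)}=12v^2s>0$ when $t_1=0$. A return to the level $\Sigma(t_1)$ would need $|\dot\Sigma|<0$. So $\Sigma$ never visits $\kappa$ afterwards.

(c) Suppose the first zero $t_2$ of $\dot\Sigma$ after the crossing has $\Sigma(t_2)=\sigma\le s$. As $\Sigma(0)=s$, there is a last time $t_1<t_2$ with $\Sigma(t_1)=\sigma$, and $\Sigma<\sigma$ in between. Then $|\dot\Sigma(t_2)|>0$, a contradiction.
\end{proof}

\subsection{Counting the oscillations}

\begin{proof}[Proof of Theorem~\ref{thm:rom}]
Put $\theta_0=0$. Let $\theta_i$ be the first time after $\theta_{i-1}$ at which $\Sigma$ has visited $\kappa$ and then reached $\Sigma_*$. Let $\mathcal F\subset\mathcal C$ be the set where $\theta_N\le R$. It is closed, because it is defined by the existence of times $0\le r_1\le r_1'\le\dots\le r_N\le r_N'\le R$ with $\Sigma(r_i)\le\kappa$ and $\Sigma(r_i')\ge\Sigma_*$. It contains no point with $s=1$.

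We claim that $\mathcal F$ contains the points of $\mathcal C$ with $s=1/4$. For $t\le R-1$, \eqref{eq:Xsmall} gives $X\le1$. We have $15<G(1/4)<16.1$ and $G(1/3)<9.1$, so \eqref{eq:romenergy} shows that $\Sigma<1/3$ for these times. There are three regions.
\begin{itemize}
\item On $[\Sigma_*,1/3]$ we have $\ddot\Sigma\le-27(1-\kappa/\Sigma_*)+\frac29+2<-22$. This interval has length less than $0.11$, so a stay in it lasts at most $0.2$.
\item On $[\kappa,\Sigma_*]$ the function $\Sigma^{-2}-\frac23\kappa\Sigma^{-3}$ is decreasing, so $G>18.5$. Then \eqref{eq:romenergy} gives $\dot\Sigma^2>1$, and a passage lasts at most $0.225$.
\item Below $\kappa$ we have $\ddot\Sigma\ge\kappa^{-4}(\kappa-\Sigma)$. By Sturm comparison a stay lasts at most $\pi\kappa^2<0.01$.
\end{itemize}
Thus each cycle takes less than one unit of time, and $\theta_N<N\le R-1$. This proves the claim.

Since $\mathcal C$ is connected, $\mathcal F$ has a point that is not interior to it in $\mathcal C$. By Lemma~\ref{lem:turn}(a),(c), the crossings that define $\theta_N$ are transversal, so points with $\theta_N<R$ are interior. Hence there is a point with $\theta_N=R$. There $\Sigma(R)=\Sigma_*$, so $\Sigma$ never reached $1$ and the truncation was not active.

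By Lemma~\ref{lem:turn}, the zeros of $\dot\Sigma$ in $(0,R]$ are $N$ minima below $\kappa$ and $N-1$ maxima between them. After reflection there are $1+2(2N-1)=4N-1$ zeros.
\end{proof}

\section{The Virial Identity and a Lower Bound on the Variance}

For a solution of \eqref{eq:mfg}, define the flux $j=\Gamma\Phi_x-\Phi\Gamma_x$ and
\[
P=\frac{g}{\alpha+1}\int m^{\alpha+1},\qquad W(m)=\int\Big(\frac{m_x^2}{4m}+Vm\Big),\qquad M=\int x^2m,\qquad D=\int xj .
\]
By Lemma~\ref{lem:reg}, all integrations by parts below are valid for $0<t<T$. The energy
\begin{equation}\label{eq:E}
E=P-\int(\Phi_x\Gamma_x+Vm)=\int\frac{j^2}{4m}-W(m)+P
\end{equation}
is constant, since its derivative is $\int(\Phi_t\Gamma_t-\Gamma_t\Phi_t)=0$. Direct computation gives
\[
m_t=-j_x,\qquad j_t=4(\Phi_x\Gamma_x)_x-m_{xxx}+2(V-f)_x\,m .
\]
Hence $M'=2D$ and $D'=4E+2(\alpha-2)P+2\int\Theta m$, as in \cite{CG}.

We test this identity against $\zeta(t)=\sech(t-t_*)$, where $t_*\in[0,T]$. This weight satisfies $|\zeta'|,|\zeta''|\le\zeta$, and $c\le\int_0^T\zeta\le\pi$ for $T\ge T_0$. On any compact subinterval of $(0,T)$ we obtain
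\begin{equation}\label{eq:virial}
2(\alpha-2)\int\zeta P\,dt=\Big[\zeta D-\tfrac12\zeta'M\Big]-4E\int\zeta\,dt+\iint\Big(\tfrac12\zeta''x^2-2\zeta\Theta\Big)m\,dx\,dt .
\end{equation}

\begin{lemma}\label{lem:apriori}
There is $C=C(h,T_0,m_0,m_T)$ such that, for every solution with $T\ge T_0$ and every interval $J\subset[0,T]$ of length at most $2$,
\[
\E\int_Jf(t,\xi_t)\,dt=\int_J\int gm^{\alpha+1}\le\frac{C\alpha}{\alpha-2}.
\]
\end{lemma}

\begin{proof}
At every time $M\le2\sqrt W$. By \eqref{eq:E} and the Cauchy--Schwarz inequality, $E+W\ge0$ and $|D|\le2\sqrt{M(E+W)}$. Also $\frac12\zeta''x^2-2\zeta\Theta\le C\zeta$.

Apply \eqref{eq:virial} on $[\eta,T-\eta]$ and let $\eta\to0$. By Lemma~\ref{lem:reg}, $W$ converges at both ends to its value on the data. With $\mathcal W=\max(W(m_0),W(m_T))$ we get
\[
2(\alpha-2)\int_0^T\zeta P\le C+C\sqrt{E+\mathcal W}-c\,(E+\mathcal W)\le C .
\]
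It remains to choose $t_*\in J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Let $q$ be the bound of Lemma~\ref{lem:apriori} for $T_0=2$, and let $K$ be the constant in \eqref{eq:iu} for $\tau=1$.

Suppose $1\le t\le T-1$. The event $\Omega=\{\int_{t-1}^{t+1}f(r,\xi_r)dr\le4q\}$ has probability at least $3/4$. Since $f\ge0$, \eqref{eq:iu} and \eqref{eq:law} give $\int B(t-1)d\nu\int A(t+1)d\nu\le K$. So for every interval $I$,
\[
\PP(\Omega,\ \xi_t\in I)\le e^{4q}\int_IS_1B(t-1)\,S_1A(t+1)\,d\nu\le K^3e^{4q}\nu(I).
\]

Suppose $t<1$. Choose $\Lambda$, depending only on $h$ and $m_0$, such that $\{\rho_0>\Lambda\}$ has $m_0$-measure at most $1/4$. The event $\Omega=\{\int_0^2f(r,\xi_r)dr\le4q,\ \rho_0(\xi_0)\le \Lambda\}$ has probability at least $1/2$. On it, $B(0,\xi_0)=\rho_0(\xi_0)/A(0,\xi_0)\le K\Lambda/\int A(2)d\nu$. Therefore $\PP(\Omega,\ \xi_t\in I)\le K^2\Lambda e^{4q}\nu(I)$. The case $t>T-1$ is symmetric.

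In all cases, an interval of length $ce^{-4q}$ centered at the mean misses at least a quarter of the mass of $m(t)$. Hence $\Var m(t)\ge ce^{-8q}$.
\end{proof}

\section{Uniqueness in the MFG PDE}

In this section the data are admissible and $T\ge T_0$. The constants $c,C$, and those implied by $O(\cdot)$, depend only on $\alpha,h,T_0,m_0,m_T$. They do not depend on $g$, on $T$, or on the solution considered.

Put $\tau=\min(T_0,1)/8$ and $n=\lfloor T/\tau\rfloor\ge8$. Divide $[0,T]$ into blocks $I_k=[t_k,t_{k+1}]$ with $t_k=kT/n$. Their length lies in $[\tau,2\tau]$.

We use Birkhoff's theorem \cite{Birkhoff}, which was applied to Schr\"odinger systems in \cite{CGP}. If an integral operator $\mathcal K$ has a kernel between $C^{-1}$ and $C$, then there is $\vartheta=\vartheta(C)<1$ such that, for positive $v$ and $\tilde v$,
\begin{equation}\label{eq:birk}
\osc\log(\mathcal Kv/\mathcal K\tilde v)\le\vartheta\osc\log(v/\tilde v).
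\end{equation}
Here $\osc=\sup-\inf$. Every positive kernel satisfies \eqref{eq:birk} with $\vartheta=1$.

\subsection{A regular solution}

\begin{lemma}\label{lem:linear}
Let $f$ be continuous with $0\le f\le1$. Up to scaling, there is a unique positive pair $(A,B)$ satisfying \eqref{eq:fk} with $AB=\rho_0$ at $t=0$ and $AB=\rho_T$ at $t=T$. The functions $\log A(t)$ and $\log B(t)$ have oscillation at most $C$. The density $m[f]=\psi^2AB$ satisfies
\[
c\psi^2\le m[f]\le C\psi^2,\qquad\|\log m[f]-\log m[\tilde f]\|_\infty\le C\|f-\tilde f\|_\infty .
\]
\end{lemma}

\begin{proof}
For any such pair, \eqref{eq:iu} bounds $\osc\log A(t)$ for $t\le T-\tau$ and $\osc\log B(t)$ for $t\ge\tau$. The end conditions then bound the oscillations of $\log A(T)$ and $\log B(0)$, and \eqref{eq:fk} covers the remaining times. Since $\int AB\,d\nu=1$, the bounds on $m[f]$ follow.

By \eqref{eq:birk}, the map $v\mapsto\rho_T/U_{0,T}^*(\rho_0/U_{0,T}v)$ is a contraction for the metric $\osc\log(v/\tilde v)$. This metric is complete on continuous functions with bounded logarithm, modulo scaling. The fixed point is $A(T)$, which gives existence and uniqueness.

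For two potentials, put $d_k=\osc\log(A/\tilde A)(t_k)$ and $e_k=\osc\log(B/\tilde B)(t_k)$. Then
\[
d_k\le\vartheta d_{k+1}+C\|f-\tilde f\|_\infty,\qquad e_{k+1}\le\vartheta e_k+C\|f-\tilde f\|_\infty,\qquad d_0=e_0,\quad d_n=e_n .
\]
Taking the maximum over $k$ bounds all these numbers by $C\|f-\tilde f\|_\infty$. The same bound follows at intermediate times. It controls $\osc\log(m[f]/m[\tilde f])$, and hence the sup norm, because both are probability densities.
\end{proof}

It follows that there is $g_1\in(0,1/2]$ such that $f\mapsto g\,m[f]^\alpha$ is a contraction of $\{0\le f\le1\}$ for all $g\le g_1$ and $T\ge T_0$. We assume $g\le g_1$ from now on. The fixed point is a solution of \eqref{eq:mfg}. We call it the \emph{regular solution} and mark it with bars. Lemma~\ref{lem:reg} gives
\begin{equation}\label{eq:barreg}
|L\bar A|+(1+x^2)|\bar A_x|\le C\bar A,\qquad|L\bar B|+(1+x^2)|\bar B_x|\le C\bar B .
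\end{equation}
The law $\bP$ is Markov. For $|t-s|\le1$, its conditional law of $\xi_t$ given $\xi_s=x$ is within a factor $C$ of the law $S_{|t-s|}(x,\cdot)\,\nu$. By \eqref{eq:iu} and the bound $Lx^4\le C$, we obtain
\begin{align}
c\,\bE\, v(\xi_t)\le\bE[v(\xi_t)\mid\xi_s]&\le C\,\bE\, v(\xi_t) &&(v\ge0,\ \tau\le|t-s|\le1),\label{eq:mix}\\
\bE[1+\xi_t^4\mid\xi_s]&\le C(1+\xi_s^4)&&(|t-s|\le1).\label{eq:mom}
\end{align}

\subsection{Comparison with an arbitrary solution}

Let $(\Phi,\Gamma)$ be any solution, and put $w=f-\bar f\ge-1$. Define the random variables
\[
a_k=\frac A{\bar A}(t_k,\xi_{t_k}),\quad b_k=\frac B{\bar B}(t_k,\xi_{t_k}),\quad Y_{kl}=\int_{t_k}^{t_l}w(t,\xi_t)dt,\quad \omega_k=\int_{I_k}|w(t,\xi_t)|dt .
\]
We have $a_0b_0=a_nb_n=1$. For $k<l$, \eqref{eq:fk} and \eqref{eq:law} become
\begin{equation}\label{eq:rel}
d\PP=b_ke^{Y_{kl}}a_l\,d\bP\ \text{ on }[t_k,t_l],\qquad a_k=\bE[e^{Y_{kl}}a_l\mid\xi_{t_k}],\qquad b_l=\bE[e^{Y_{kl}}b_k\mid\xi_{t_l}].
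\end{equation}
We only use these with $l-k\le3$, so that $Y_{kl}\ge-1$. Three finite numbers measure the difference between the two solutions:
\[
Q=\max_k\E\,\omega_k,\qquad\eps=\max_k\E\min(1,\omega_k),\qquad\delta=\sup_t\|m(t)-\bar m(t)\|_{L^1}.
\]
Roughly, $\eps$ is the fraction of agents affected by the difference $w$, and $Q$ is their total exposure to it. We will show that
\[
Q+\delta\le C\eps\qquad\text{and}\qquad\eps\le \frac{C(Q+\delta)}{\log(1/g)} .
\]
Below, $\|\cdot\|_1$ is the norm of $L^1(\bP)$, and $\hat a_k=a_k/\bE a_k$, $\hat b_k=b_k/\bE b_k$.

\begin{lemma}\label{lem:stab}
There is $\eps_0\ge c$ such that, if $\eps\le\eps_0$, then $\delta\le C\eps$ and
\[
\|\hat b_k-1\|_1+\|\hat a_l-1\|_1+|\bE b_k\,\bE a_l-1|\le C\eps\qquad(1\le l-k\le3).
\]
\end{lemma}

\begin{proof}
For $Y\ge-1$ we have $|1-e^{-Y}|\le C\min(1,|Y|)$. So \eqref{eq:rel} gives
\begin{equation}\label{eq:small}
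\bE\big[b_k|e^{Y_{kl}}-1|a_l\big]=\E|1-e^{-Y_{kl}}|\le C\eps,\qquad\bE[b_ka_l]=1+O(\eps).
\end{equation}
Define $\tilde a_k=\bE[a_{k+1}\mid\xi_{t_k}]$ for $k<n$ and $\tilde b_k=\bE[b_{k-1}\mid\xi_{t_k}]$ for $k>0$. At the ends, put $\tilde a_n=1/\tilde b_n$ and $\tilde b_0=1/\tilde a_0$. By \eqref{eq:mix}, the logarithms of all these have oscillation at most $C$. We claim that
\begin{equation}\label{eq:tilde}
\|a_k/\tilde a_k-1\|_1\le C\eps\qquad(1\le k\le n).
\end{equation}
For $k<n$, \eqref{eq:rel} and \eqref{eq:small} give $\bE[b_k|a_k-\tilde a_k|]\le C\eps$. By the Markov property and \eqref{eq:small},
\[
b_k\tilde a_k\ge c\,\tilde b_k\tilde a_k\ge c\,\bE[\tilde b_k\tilde a_k]=c\,\bE[b_{k-1}a_{k+1}]\ge c ,
\]
and the claim follows. For $k=n$ we have $|a_n/\tilde a_n-1|=a_n|\tilde b_n-b_n|$, and \eqref{eq:small} applies directly.

By \eqref{eq:mix}, conditioning turns the $L^1$ error in \eqref{eq:tilde} into a uniform one:
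\[
\tilde a_{k-1}=(1+O(\eps))\,\bE[\tilde a_k\mid\xi_{t_{k-1}}].
\]
Hence \eqref{eq:birk} gives $\osc\log\tilde a_{k-1}\le\vartheta\osc\log\tilde a_k+C\eps$. By symmetry, $\osc\log\tilde b_{k+1}\le\vartheta\osc\log\tilde b_k+C\eps$. The two oscillations agree at $k=0$ and at $k=n$. Taking the maximum over $k$ shows that all of them are $O(\eps)$.

With \eqref{eq:tilde} and its analogue for $b$, this proves the bounds on $\hat a_l$ and $\hat b_k$. Then \eqref{eq:mix} gives $\|\hat b_k\hat a_l-1\|_1\le C\eps$, and \eqref{eq:small} gives the bound on $\bE b_k\,\bE a_l$. It also follows that $\|b_ke^{Y_{k,k+1}}a_{k+1}-1\|_1\le C\eps$. So $\PP$ and $\bP$ are within $C\eps$ in total variation on each block, and $\delta\le C\eps$.
\end{proof}

\subsection{The difference of two virial identities}

The next lemma is where supercriticality is used.

\begin{lemma}\label{lem:virial}
$Q+\delta\le C\eps$.
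\end{lemma}

\begin{proof}
Since $|w|\le f+1$, Lemma~\ref{lem:apriori} gives $Q+\delta\le C$. So we may assume that $\eps$ is below a small constant, and that Lemma~\ref{lem:stab} applies.

By Lemma~\ref{lem:reg}, \eqref{eq:virial} holds on all of $[0,T]$. We subtract the identities for the two solutions and write $\Delta$ for the difference. At both ends $\Delta M=0$. Put $\Xi=2\Theta+x^2/2$. The coefficient $\frac12\zeta''x^2-2\zeta\Theta$ lies between $-\zeta\Xi$ and $C\zeta$, so
\begin{equation}\label{eq:diff}
2(\alpha-2)\int_0^T\zeta\,\Delta P\le\big[\zeta\,\Delta D\big]_0^T-4\Delta E\int_0^T\zeta+\iint\zeta\,\Xi\,(\bar m-m)_++C\eps .
\end{equation}
We show that the right side is at most $C\eps$.

\emph{Step 1: the loss of density.} We have $w_-\le\alpha g\bar m^{\alpha-1}(\bar m-m)_+$, and $(1+x^4)\bar m^\alpha$ is bounded. With \eqref{eq:mom} this gives
\begin{equation}\label{eq:wminus}
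\bE\big[(1+\xi_t^4)\,w_-(s,\xi_s)\big]\le C\delta\le C\eps\qquad(|t-s|\le1).
\end{equation}
Let $t\in I_k$, and put $p=\max(k-1,0)$ and $q=\min(k+2,n)$. Then
\[
\frac m{\bar m}(t,\xi_t)=(1+O(\eps))\,\bE[\hat b_pe^{Y_{pq}}\hat a_q\mid\xi_t].
\]
We use the inequality $(1-zz')_+\le(1-z)_++(1-z')_+$, valid for $z,z'\ge0$. It gives
\[
\int\Xi\,(\bar m-m)_+(t)\,dx\le\bE\Big[\Xi(\xi_t)\Big(C\eps+(1-\hat b_p)_++(1-\hat a_q)_++\int_{t_p}^{t_q}w_-(s,\xi_s)ds\Big)\Big].
\]
The last term is $O(\eps)$ by \eqref{eq:wminus}. The term with $\hat b_p$ is $O(\eps)$ by \eqref{eq:mix} and Lemma~\ref{lem:stab}, unless $k=0$. The term with $\hat a_q$ is $O(\eps)$, unless $k=n-1$.

We split the energy term in \eqref{eq:diff} equally between the two ends. The right side of \eqref{eq:diff} is then at most $C\eps+\mathcal R_0+\mathcal R_T$, where
\[
\mathcal R_0=-\zeta(0)\Delta D(0)-2\Delta E\int_0^T\zeta+\int_{I_0}\zeta(t)\,\bE\big[\Xi(\xi_t)(1-\hat b_0)_+\big]dt .
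\]
The term $\mathcal R_T$ is its image under the time reversal $(A,B,t)\mapsto(B,A,T-t)$. So it suffices to bound $\mathcal R_0$.

\emph{Step 2: cancellation of the unbounded weights.} Define $\phi$ by $\hat b_0=e^{-\phi(\xi_0)}$, and write $\langle v\rangle=\int v\,m_0$. Up to a constant, $\phi=\log(\Phi/\bar\Phi)(0)$. It is bounded and smooth, and $\Delta j(0)=2m_0\phi'$. Since $(xm_0)'=m_0(1+2\chi+x\rho_0'/\rho_0)$,
\begin{equation}\label{eq:D0}
-\Delta D(0)=2\int(xm_0)'\phi\le4\langle\chi\phi\rangle+C\langle|\phi|\rangle .
\end{equation}
By \eqref{eq:barreg}, $\bar j_x=\psi^2(\bar BL\bar A-\bar AL\bar B)=O(\bar m)$. Evaluating \eqref{eq:E} at $t=0$ gives
\begin{equation}\label{eq:E0}
\Delta E=\langle\phi'^2\rangle+\int\bar j(0)\,\phi'\ge\langle\phi'^2\rangle-C\langle|\phi|\rangle .
\end{equation}

Under $\bP$ the process has generator $\bar L=L+2(\bar A_x/\bar A)\partial_x$. By \eqref{eq:chi} and \eqref{eq:barreg}, $\bar L\chi=\Theta+O(1+|x|^3)$, so $\Xi\le3\bar L\chi+C$. It\^o's formula and $\chi\le0$ give
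\[
\bE\Big[\int_{I_0}\Xi(\xi_t)\,dt\,\Big|\,\xi_0\Big]\le3|\chi(\xi_0)|+C .
\]
On $I_0$ we have $\zeta\le e^{1/4}\zeta(0)\le\frac43\zeta(0)$. Also $(1-e^{-\phi})_+\le\phi_+$. So the last term of $\mathcal R_0$ is at most $4\zeta(0)\langle|\chi|\phi_+\rangle+C\langle|\phi|\rangle$. Its first part cancels against the contribution of $\phi_+$ in \eqref{eq:D0}. With \eqref{eq:E0}, we obtain
\begin{equation}\label{eq:R0}
\mathcal R_0\le4\langle|\chi|\phi_-\rangle+C\langle|\phi|\rangle-c\langle\phi'^2\rangle .
\end{equation}

\emph{Step 3: the remaining terms.} By \eqref{eq:rel} and Lemma~\ref{lem:stab},
\[
e^{\phi(\xi_0)}=a_0\,\bE b_0=(1+O(\eps))\,\bE[e^{Y_{01}}\hat a_1\mid\xi_0].
\]
Thus $\phi\ge-C$ by \eqref{eq:mix}. Arguing as in Step 1,
\[
\phi_-(\xi_0)\le C\big(1-e^{\phi(\xi_0)}\big)_+\le C\eps+C\,\bE\Big[\int_{I_0}w_-(s,\xi_s)ds\,\Big|\,\xi_0\Big].
\]
So \eqref{eq:wminus} gives $\langle|\chi|\phi_-\rangle\le C\eps$.

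Next put $v=(\phi-1)_+$. We have $|\phi|\le C|e^{-\phi}-1|+v$ and $\langle|e^{-\phi}-1|\rangle\le C\eps$. In particular $\{v>0\}$ has $m_0$-measure at most $C\eps\le1/2$. The density $m_0$ is comparable to $\psi^2$, so it satisfies a Poincar\'e inequality. Hence
\[
\langle v\rangle^2\le C\eps\langle v^2\rangle\le C\eps\langle\phi'^2\rangle .
\]
Inserting these bounds in \eqref{eq:R0} yields $\mathcal R_0\le C\eps+C\sqrt{\eps\langle\phi'^2\rangle}-c\langle\phi'^2\rangle\le C\eps$.

\emph{Step 4: conclusion.} We have shown that $\int_0^T\zeta\,\Delta P\le C\eps$. Pointwise,
\[
|w|m\le g|m^{\alpha+1}-\bar m^{\alpha+1}|\le g(m^{\alpha+1}-\bar m^{\alpha+1})+2(\alpha+1)(\bar m-m)_+ .
\]
Therefore $\iint\zeta|w|m\le C\eps$. Choosing $t_*\in I_k$ gives $\E\,\omega_k\le C\eps$.
\end{proof}

\subsection{The logarithmic gain}

\begin{lemma}\label{lem:gain}
$\eps\le C(Q+\delta)/\log(1/g)$.
\end{lemma}

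\begin{proof}
Fix $k$, and let $p,q$ be as in Step 1 above. For $\ell>0$, consider the event $\Omega=\{\omega_p+\dots+\omega_{q-1}\le\ell\}$. Its complement has $\PP$-probability at most $3Q/\ell$. By \eqref{eq:rel},
\[
\E\min(1,\omega_k)\le\frac{3Q}\ell+e^\ell\,\bE[b_p\,\omega_k\,a_q].
\]
We claim that $\bE[b_p\omega_ka_q]\le C\,\bE\,\omega_k$. If $1\le k\le n-2$, the Markov property and \eqref{eq:mix} bound the left side by $C\,\bE b_p\,\bE a_q\,\bE\,\omega_k$. Moreover
\[
\bE b_p\,\bE a_q\le C\,\bE[b_pa_q]\le C\,\bE[b_pe^{Y_{pq}}a_q]=C .
\]
If $k=0$, then \eqref{eq:mix} and \eqref{eq:rel} give $b_0=1/a_0\le C/\bE a_2$ and $\bE[a_2\mid\xi_{t_1}]\le C\,\bE a_2$. The claim follows again. The case $k=n-1$ is symmetric.

It remains to estimate $\bE\,\omega_k=\int_{I_k}\int|w|\bar m$. Recall that $\bar m\le\min(C,g^{-1/\alpha})$. Where $m\le g^{-1/\alpha}$, we have $|w|\le\alpha g^{1/\alpha}|m-\bar m|$. Where $m>g^{-1/\alpha}$, we have $\bar m\le Cg^{1/\alpha}m$. Hence $\bE\,\omega_k\le Cg^{1/\alpha}(\delta+Q)$, and
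\[
\eps\le C\big(\ell^{-1}+e^\ell g^{1/\alpha}\big)(Q+\delta).
\]
Take $\ell=\frac1{2\alpha}\log(1/g)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
The regular solution exists for $g\le g_1$. For any solution, Lemmas~\ref{lem:virial} and \ref{lem:gain} give $\eps\le C\eps/\log(1/g)$. If $g$ is so small that $\log(1/g)>C$, then $\eps=0$ and hence $\delta=0$. Thus $f=\bar f$, and Lemma~\ref{lem:linear} shows that the two solutions coincide.
\end{proof}

\section{Discussion and Conclusions}

We have shown that, at weak coupling and for admissible data, the ROM of \cite{RG} can have arbitrarily many topologically distinct solutions while the MFG PDE has only one. The uniqueness proof combines two facts about the agents affected by a departure from the regular solution:
\begin{enumerate}
\item The virial identity, with its supercritical sign, bounds their average exposure by a constant.
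\item A departure can sustain itself at small $g$ only if their average exposure is at least of order $\log(1/g)$.
\end{enumerate}
The Gaussian family is invariant under dilations, so the ROM retains the virial identity. It does not retain the optimality of each agent's path, expressed by \eqref{eq:law}, on which the second fact rests.

Consequently, a $saddle\times center$ equilibrium of the ROM does not guarantee that its oscillating branches exist in the PDE. It is also not enough for the interaction to dominate the external potential at that equilibrium, since for $\alpha=3$, $h=0$ and small $g$ the two energies there are of order $g^{-2}$ and $g^4$. Our results do not contradict the computations of \cite{RG} at $g=4$, where the width of the data is close to that of the equilibrium. Theorem~\ref{thm:var} indicates that some closeness of this kind is needed.

We have not determined the size of $g_0$, or the way in which PDE branches disappear as $g$ decreases. Uniqueness for exactly Gaussian data also remains open. Their tails are heavier than those of $\psi^2$, and the boundary estimates \eqref{eq:D0} and \eqref{eq:E0} then fail in the form used here.

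\appendix
\section{Regularity of solutions}

\begin{lemma}\label{lem:reg}
Consider a solution of \eqref{eq:mfg}.
\begin{enumerate}
\item[(a)] On compact subintervals of $(0,T)$, the functions $\log A$ and $\log B$ are bounded and smooth, and each of their derivatives grows at most polynomially in $x$. Moreover, $W(m(t))$ tends to $W(m_0)<\infty$ as $t\to0$, and to $W(m_T)<\infty$ as $t\to T$.
\item[(b)] For admissible data, the bounds in (a) hold on $[0,T]$. If also $f\le1$, $g\le1$ and $T\ge T_0$, then $A$ and $B$ satisfy \eqref{eq:barreg} with $C=C(\alpha,h,T_0,m_0,m_T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:iu} and \eqref{eq:fk}, $\log A$ is bounded on $[0,T-\eta]$ and $\log B$ on $[\eta,T]$, for every $\eta>0$. In the sense of distributions,
\[
-A_t=LA+fA,\qquad B_t=LB+fB,\qquad f=g\psi^{2\alpha}(AB)^\alpha .
\]
On a parabolic cylinder of radius $c(1+|x|)^{-2}$ around $x$, the rescaled drift of $L$ is bounded together with each of its derivatives. The local $W^{2,p}$ and Schauder estimates \cite{LSU}, applied repeatedly to both equations, give smoothness and polynomial bounds.

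Near $t=0$ we pair the equation for $A$ with $m_t=m_{xx}-2((y+A_x/A)m)_x$. Interior estimates for the backward equation hold up to $t=0$, and $m$ is bounded with smooth initial data. For some $\beta\in(0,1)$ we obtain successively, in parabolic H\"older spaces,
\[
A_x\in C^\beta,\qquad m\in C^{1+\beta},\qquad A\in C^{3+\beta},\qquad m\in C^{3+\beta}.
\]
The norms on $[0,T/2]\times J_x$, where $J_x=[x-1,x+1]$, grow at most polynomially in $x$.

All moments of $m(t)$ are bounded on $[0,T/2]$. Indeed, $Lx^{2k}\le C_k$, and $\int x^{2k}m(t)$ is at most a constant times $\int m_0S_t(x^{2k})$. Interpolation between $L^1(J_x)$ and $C^3(J_x)$ now shows that $\|m(t)\|_{C^2(J_x)}$ decays faster than any power of $|x|$, uniformly in $t\le T/2$. Taylor's formula and $m\ge0$ give $m_x^2/m\le2\|m(t)\|_{C^2(J_x)}$. Dominated convergence yields $W(m(t))\to W(m_0)<\infty$. The other end is symmetric.

(b) The first paragraph of the proof of Lemma~\ref{lem:linear} applies to any bounded $f\ge0$, and it bounds $\log A$ and $\log B$ on $[0,T]$. The local estimates extend to $t=0$, because each gain of regularity for $A(0)$ passes to $B(0)=\rho_0/A(0)$. They extend to $t=T$ in the same way.

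Suppose now that $f\le1$, $g\le1$ and $T\ge T_0$, and let $\tau=\min(T_0,1)/8$. On any time window of length at most $1$, we can scale $(A,B)$ so that $|\log A|+|\log B|\le C$. The local estimates are then uniform in $T$. Since $\psi$ decays faster than any power, $L(fA)$ and $L(fB)$ are bounded by $C$.

The operator $LS_\tau=S_{\tau/2}LS_{\tau/2}$ is bounded on $L^\infty$, by \eqref{eq:iu} and the spectral theorem. For $t\le T-\tau$, Duhamel's formula
\[
A(t)=S_\tau A(t+\tau)+\int_0^\tau S_r(fA)(t+r)\,dr
\]
therefore gives $|LA|\le C$. For $x\ge0$ we have $A_x=-\psi^{-2}\int_x^\infty\psi^2LA$. Since $y\sim-x^2/2$, this is $O((1+x^2)^{-1})$, and the same holds for $x\le0$. The same bounds hold for $B$ when $t\ge\tau$.

By the chain rule, $LB(0)=L(\rho_0/A(0))$ is bounded. Duhamel's formula started at $t=0$ then bounds $LB$, and hence $(1+x^2)B_x$, on $[0,\tau]$. The function $A$ on $[T-\tau,T]$ is treated symmetrically.
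\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.} 2 (2007).
\bibitem{HMC} M. Huang, R. Malham\'e and P. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.} 6 (2006).
\bibitem{BF} M. Bardi and M. Fischer. On non-uniqueness and uniqueness of solutions in finite-horizon mean field games. \emph{ESAIM Control Optim. Calc. Var.} 25 (2019).
\bibitem{Yin} H. Yin, P. Mehta, S. Meyn and U. Shanbhag. Synchronization of coupled oscillators is a game. \emph{IEEE Trans. Automat. Control} 57 (2012).
\bibitem{Cirant} M. Cirant. On the existence of oscillating solutions in non-monotone mean-field games. \emph{J. Differential Equations} 266 (2019).
\bibitem{USG} D. Ullmo, I. Swiecicki and T. Gobron. Quadratic mean field games. \emph{Phys. Rep.} 799 (2019).
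\bibitem{RG} A. A. Rezaei Lori and P. Grover. Topological bifurcations in a mean-field game. arXiv:2405.05473.
\bibitem{CP} M. Cirant and A. Porretta. Long time behaviour and turnpike solutions in mildly non-monotone mean field games. arXiv:2101.09965.
\bibitem{KTZ} F. Kong, Y. Tong and X. Zeng. Mountain-pass solutions for second-order ergodic mean-field game systems. arXiv:2604.01662.
\bibitem{CG} M. Cirant and D. Ghilli. Existence and non-existence for time-dependent mean field games with strong aggregation. arXiv:2011.00798.
\bibitem{Glassey} R. Glassey. On the blowing up of solutions to the Cauchy problem for nonlinear Schr\"odinger equations. \emph{J. Math. Phys.} 18 (1977).
\bibitem{Schmitt} K. Schmitt. Positive solutions of semilinear elliptic boundary value problems. In \emph{Topological Methods in Differential Equations and Inclusions}, Kluwer, 1995.
\bibitem{Schaaf} R. Schaaf. Uniqueness for semilinear elliptic problems: supercritical growth and domain geometry. \emph{Adv. Differential Equations} 5 (2000).
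\bibitem{DS} J. Dolbeault and R. Sta\'nczy. Non-existence and uniqueness results for supercritical semilinear elliptic equations. arXiv:0901.0224.
\bibitem{Olver} F. Olver. \emph{Asymptotics and Special Functions}. Academic Press, 1974.
\bibitem{DavSim} E. B. Davies and B. Simon. Ultracontractivity and the heat kernel for Schr\"odinger operators and Dirichlet Laplacians. \emph{J. Funct. Anal.} 59 (1984).
\bibitem{Szego} G. Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, 1939.
\bibitem{Birkhoff} G. Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.} 85 (1957).
\bibitem{CGP} Y. Chen, T. Georgiou and M. Pavon. Entropic and displacement interpolation: a computational approach using the Hilbert metric. \emph{SIAM J. Appl. Math.} 76 (2016).
\bibitem{LSU} O. Ladyzhenskaya, V. Solonnikov and N. Ural'tseva. \emph{Linear and Quasilinear Equations of Parabolic Type}. American Mathematical Society, 1968.
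\end{thebibliography}

\end{document}
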